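# ON THE CONVERGENCE OF PATTERN SEARCH NEAR NONISOLATED MINIMIZERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what remains of the local convergence theory of pattern search when the minimizer is not isolated. We consider $C^2$ objectives that satisfy the Polyak–Łojasiewicz inequality near a minimizer, and searches with simple decrease, finitely many directions, a fixed contraction factor, and no expansions. The pattern determines a finite set of lattice vectors, and we call one of these a resonance if the Hessian at the minimizer annihilates it. If there is no resonance, a nearby unsuccessful iteration with a small step is followed by R-linear convergence of the whole sequence. If the resonances span one line, and the objective is smooth and not flat along that line, the iterates still converge. Otherwise they need not. We give a quartic on which compass search fails to converge from almost every starting point. We also give a polynomial with compact level sets on which, for small initial steps, it fails from a set of starting points of positive measure.

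**Key words.** pattern search, local convergence analysis, simple decrease, nonisolated minimizers, Polyak–Łojasiewicz inequality, resonance

## 1. Introduction.

Pattern search methods for the problem
$$\min_{x\in\mathbb R^n} f(x)$$
accept any step that lowers $f$, however slightly, and compensate by keeping their iterates on a lattice [11]. Dolan, Lewis, and Torczon [5] showed that this suffices for local convergence to a minimizer with a positive definite Hessian. They also showed that the step-length control parameter $\Delta_k$ bounds the distance to that minimizer.

In this paper we ask whether the minimizer needs to be isolated. For methods that enforce sufficient decrease it does not. Definiteness can be replaced by the Polyak–Łojasiewicz (PL) inequality, which for $C^2$ functions says that the minimizers form a manifold across which the Hessian is definite [10]. For analytic objectives, bounded iterates of such methods converge with no condition on the Hessian at all [1]. Can the lattice stand in for sufficient decrease here too?

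The answer depends on how the lattice meets the manifold. From the pattern alone we construct a finite set of lattice vectors, and call one a *resonance* if it is tangent to the manifold. For the searches of Section 2.1, under the PL inequality, we prove the following.

- With no resonance, the whole sequence converges R-linearly once an unsuccessful iteration occurs close to the minimizer with $\Delta_k$ small. If the resonances span one line along which $f$ is smooth and vanishes to order $2p$, the sequence still converges, and the distance to its limit is $O(\Delta_k^{1/p})$ (Theorem 4.3).
- Suppose $f$ is analytic with compact level sets, and the unsuccessful iterates accumulate on such a manifold, of dimension $m$. The iterates converge for every basis matrix if $m\le1$, and for almost every basis matrix if $m<2n/3$. For almost every basis matrix the convergence is R-linear if $m<n/2$ (Corollary 4.4).
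- Along a segment of minimizers parallel to a coordinate axis, compass search almost never converges to a point where the Hessian is changing (Theorem 5.1). For one quartic, almost every run has a segment of limit points and $f(x_k)=k^{-2+o(1)}$ (Proposition 5.2).
- The restriction $m\le 1$ above is sharp. Convergence fails for a polynomial with compact level sets and a smooth surface of minimizers (Theorem 5.3).

The difficulty is the one left unresolved in [5], namely the number of successful iterations between reductions of $\Delta_k$. Under sufficient decrease each success lowers $f$ by a multiple of $\Delta_k^2$, which bounds that number at once [4, 7]; see [6] for a survey. Under simple decrease, near an isolated minimizer, one can count the lattice points in a ball of radius $O(\Delta_k)$. Near a manifold neither argument applies. We instead study how far a lattice walk can go along a level set of a degenerate quadratic.

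The closest negative result we know is due to Audet [2], who constructed a pattern search and an objective with infinitely many limit points. Powell [9] and Bolte and Pauwels [3] gave examples of nonconvergence for exact coordinate minimization. Our examples use ordinary compass search with any polling order, polynomial objectives, and sets of starting points of positive measure. We know of no earlier local convergence rate for simple decrease at nonisolated minimizers.

**Notation.** Norms are Euclidean, $\mathcal B(x,r)$ is an open ball, and $\mathcal L(x_0)=\{x\mid f(x)\le f(x_0)\}$. The pseudoinverse of $H$ is $H^+$. "Almost every" refers to Lebesgue measure.

## 2. Pattern search.

The simplest example is *compass search*. At iteration $k$ it examines the points $x_k\pm\Delta_ke_i$. If any has a lower value than $x_k$, it moves to one such point and keeps $\Delta_k$. Otherwise it stays at $x_k$ and halves $\Delta_k$. We place no restriction on which improving point is chosen.

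### 2.1. Some formal definitions.

Fix a nonsingular *basis matrix* $B$, a finite set $\mathcal D\subset\mathbb Z^n\setminus\{0\}$, and $\theta\in(0,1)$. Each iteration of a pattern search is of one of two kinds.

1. *Successful:* $x_{k+1}=x_k+\Delta_kBd$ for some $d\in\mathcal D$, with $f(x_{k+1})<f(x_k)$, and $\Delta_{k+1}=\Delta_k$.
2. *Unsuccessful:* $x_{k+1}=x_k$ and $\Delta_{k+1}=\theta\Delta_k$. This is allowed only if $f(x_k+\Delta_kBd)\ge f(x_k)$ for all $d$ in some *core* $\Gamma_k\subset\mathcal D$ that positively spans $\mathbb R^n$.

This covers the methods of [5] under Hypotheses 0 and 1 of that paper, from the iteration at which $\Delta_k$ stops increasing.

A *phase* is a maximal run of iterations with the same $\Delta_k$. A *descent walk with step $\delta$* is a finite sequence of points with increments in $\delta B\mathcal D$ along which $f$ strictly decreases. If $\mathcal L(x_0)$ is compact, it contains finitely many points of each lattice, so every phase ends and $\Delta_k\to0$.

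### 2.2. Prior results.

We need the local form of [5, Theorem 3.1].

**PROPOSITION 2.1.** *Let $\nabla f$ be Lipschitz continuous near $x_*$. There exists $c_{2.1}>0$ such that $\|\nabla f(x_k)\|\le c_{2.1}\Delta_k$ at every unsuccessful iteration with $\|x_k-x_*\|$ and $\Delta_k$ sufficiently small.*

*Proof.* There are finitely many cores. Hence, for a fixed $c>0$, some $d\in\Gamma_k$ satisfies $\nabla f(x_k)^TBd\le-c\|\nabla f(x_k)\|$. Then
$$0\le f(x_k+\Delta_kBd)-f(x_k)\le-c\Delta_k\|\nabla f(x_k)\|+O(\Delta_k^2).\qquad\square$$

In Section 5 we also use a standard consequence of the ergodicity of the doubling map [12]. For almost every $\eta\in\mathbb R^l$, the sequence $2^j\eta$ is equidistributed modulo $\mathbb Z^l$.

## 3. Walks on a level set.

Near a minimizer, a long phase must contain stretches on which $f$ hardly changes. We first treat the limiting case, in which $f$ is quadratic and does not change at all. Define
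$$M_0=1,\qquad M_i=(2M_{i-1}+1)^{i^2},\qquad M=M_{|\mathcal D|}.$$
Let $\mathcal R$ be the set of nonzero vectors that are sums of at most $2M$ elements of $\pm\mathcal D$. It is finite and depends only on $\mathcal D$. We have not tried to make it small.

The proof below is an induction on the set of directions in use, a device familiar from the study of products of projections [8].

**PROPOSITION 3.1.** *Let $Q$ be a quadratic function that is bounded below, with Hessian $H$. Let $\Lambda$ be the additive group generated by $\mathcal R\cap\ker H$. There is a finite set $A\subset\mathbb Z^n$, containing $0$ and with elements distinct modulo $\Lambda$, such that $Q=Q(0)$ on $A+\Lambda$ and*
$$z\in A+\Lambda,\quad d\in\mathcal D,\quad Q(z+d)=Q(0)\quad\Longrightarrow\quad z+d\in A+\Lambda. \tag{3.1}$$

*Proof.* Since $Q$ is bounded below, $H$ is positive semidefinite, and $Q$ and $\nabla Q$ are invariant under translation by $\ker H$. Let $\Lambda_0=\mathbb Z^n\cap\ker H$.

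For $E\subset\mathcal D$, form a graph $G_E$ whose vertices are the classes $z\in\mathbb Z^n/\Lambda_0$ with $Q(z)=Q(0)$. For each $d\in E$, join $z$ to $z+d$ by an edge labeled $d$ whenever both are vertices. Loops are allowed. We claim that every connected component of $G_E$ has at most $M_{|E|}$ vertices.

This is clear if $E$ is empty. Let $|E|=i\ge1$, and let $\mathcal C$ be a component. If some $d\in E$ labels no edge of $\mathcal C$, the induction hypothesis gives $|\mathcal C|\le M_{i-1}\le M_i$.

Otherwise, fix $z\in\mathcal C$ and $d\in E$. The component of $z$ in $G_{E\setminus\{d\}}$ contains an endpoint of an edge labeled $d$. If it did not, it would be all of $\mathcal C$, and $\mathcal C$ would have no such edge. That component has at most $M_{i-1}$ vertices. Hence there is a sum $w_d$ of at most $M_{i-1}$ elements of $\pm E$ for which $Q(z+w_d+d)=Q(z+w_d)$. Equivalently,
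$$d^T\nabla Q(z)=-d^THw_d-\tfrac12d^THd. \tag{3.2}$$
In this way we attach to each vertex of $\mathcal C$ a list $(w_d)_{d\in E}$. There are at most $(2M_{i-1}+1)^{i^2}=M_i$ possible lists.

Suppose two vertices have the same list. Since they are connected, they have representatives $z,z'$ with $z-z'$ in the span of $E$. By (3.2), $d^TH(z-z')=0$ for every $d\in E$. Thus $(z-z')^TH(z-z')=0$, so $z-z'\in\Lambda_0$ and the vertices coincide. This proves the claim.

Now let $A$ contain one representative of each vertex in the component of $0$ in $G_{\mathcal D}$. Choose each to be a sum of fewer than $M$ elements of $\pm\mathcal D$, and let $0$ represent its own class. Suppose $z=a+\lambda$ and $d$ satisfy the premises of (3.1). Then $a+d$ lies in the class of some $a'\in A$. The vector $a+d-a'\in\Lambda_0$ is a sum of fewer than $2M$ elements of $\pm\mathcal D$, so it belongs to $\Lambda$. Therefore $z+d\in a'+\Lambda$. $\square$

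## 4. Local convergence.

We now state our assumptions on $f$ near a point $x_*$. Write $f_*=f(x_*)$ and $H=\nabla^2f(x_*)$.

**HYPOTHESIS 1.** *On a neighborhood of $x_*$, the function $f$ is $C^2$ and, for some $c_0>0$,*
$$0\le f(x)-f_*\le c_0\|\nabla f(x)\|^2.$$

This is the PL inequality. It holds at each point of a smooth manifold $S$ of local minimizers for which
$$\ker\nabla^2f(x)=T_xS\quad\text{for all }x\in S, \tag{4.1}$$
as one sees by expanding $f$ about the nearest point of $S$. See [10] for the converse.

A *resonance* at $x_*$ is a vector $v\in\mathcal R$ with $HBv=0$.

**HYPOTHESIS 2.** *One of the following holds.*

(a) *There is no resonance at $x_*$. In this case set $p=1$.*

(b) *The resonances span a single line $\mathbb Rv$. For some integer $p\ge2$, the function $f$ is $C^{2p}$ near $x_*$, and the derivative of order $2p$ of $t\mapsto f(x_*+tBv)$ is nonzero at $t=0$.*

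In the next three proofs we replace $f(x)$ by $f(Bx)$, and so assume $B=I$. Our first result describes $f$ at the scale of the pattern.

**PROPOSITION 4.1.** *Assume Hypothesis 1. Let $y_i\to x_*$ and $\delta_i\downarrow0$, with $f(y_i)-f_*\le C\delta_i^2$, and put*
$$F_i(z)=\delta_i^{-2}\big(f(y_i+\delta_iz)-f_*\big).$$
*Then $\|\nabla F_i(0)\|\le C+\|H\|+1$ for large $i$. Along any subsequence on which $\nabla F_i(0)$ has a limit $g$, we have $g\in\operatorname{range}H$, and $F_i$ converges locally uniformly to*
$$Q(z)=q(g+Hz),\qquad\text{where } q(w)=\tfrac12w^TH^+w.$$

*Proof.* We have $\nabla^2F_i\to H$ locally uniformly and $F_i(0)\le C$. For large $i$, $F_i\ge0$ on the unit ball. Evaluating $F_i$ at the unit vector opposite to $\nabla F_i(0)$ gives the bound.

Along any further subsequence on which $F_i(0)$ converges, $F_i$ and $\nabla F_i$ converge locally uniformly to a quadratic $Q$ and its gradient $g+Hz$. Hypothesis 1 gives $0\le Q\le c_0\|\nabla Q\|^2$. The first inequality shows that $g\in\operatorname{range}H$ and that $Q$ attains its minimum. The second shows that the minimum is zero. These facts determine $Q$. $\square$

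The next proposition takes the place of sufficient decrease.

**PROPOSITION 4.2.** *Assume Hypotheses 1 and 2, and let $C>0$. There exist $r_{4.2}>0$ and $c_{4.2}>0$ with the following property. Every descent walk with step $\delta<r_{4.2}$ that lies in $\mathcal B(x_*,r_{4.2})$, and starts where $f-f_*\le C\delta^2$, has at most $c_{4.2}\,\delta^{1/p-1}$ steps.*

*Proof.* Suppose not. Then for each $i$ there is such a walk in $\mathcal B(x_*,1/i)$, with step $\delta_i<1/i$, that has at least $2i^2\delta_i^{1/p-1}$ steps. Cut it into $i$ consecutive pieces, each with at least $i\delta_i^{1/p-1}$ steps. Keep a piece on which $f$ falls by at most $C\delta_i^2/i$.

Let $y_i$ be the first point of this piece, and define $F_i$ as in Proposition 4.1. In the variable $z$ the piece is a walk $W_i$ in $\mathbb Z^n$ that starts at $0$, takes steps in $\mathcal D$, and never repeats a point. Moreover,
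$$|W_i|\ge i\,\delta_i^{1/p-1},\qquad \max_{z\in W_i}|F_i(z)-F_i(0)|\to0. \tag{4.2}$$
On $W_i$ we have $0\le F_i\le C$, and $\nabla F_i$ is uniformly bounded by Proposition 4.1. Within any bounded distance of $W_i$, $\nabla^2F_i\to H$ uniformly.

Pass to a subsequence with $\nabla F_i(0)\to g$ and $F_i\to Q$, and take $A$ and $\Lambda$ from Proposition 3.1. In case (b) we rescale $v$ so that $\Lambda=\mathbb Zv$. Each point of $A+\Lambda$ is then uniquely $a+tv$ with $a\in A$ and $t\in\mathbb Z$. In case (a), $\Lambda=\{0\}$, and we take $v=0$ and $t=0$. Let $W_i'$ be the part of $W_i$ before its first exit from $A+\Lambda$, or all of $W_i$ if there is no exit.

*First, we show that*
$$|t|=O(\delta_i^{1/p-1})\quad\text{uniformly over } a+tv\in W_i'. \tag{4.3}$$
Only case (b) needs proof. The coordinate $t$ changes by a bounded amount at each step of $W_i'$. So if $a+tv\in W_i'$, every point of the segment from $0$ to $tv$ is within a bounded distance of $W_i'$. It follows that $F_i$ and $\nabla F_i$ are uniformly bounded on this segment.

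By Hypothesis 2(b) and continuity, the derivative of order $2p$ of $s\mapsto F_i(sv)$ has modulus at least $c\,\delta_i^{2p-2}$ on the segment, for a fixed $c>0$ and large $i$. The finite difference of order $2p$ with spacing $t/(2p)$ is bounded, and the mean value theorem gives
$$c\,\delta_i^{2p-2}\,\big(|t|/2p\big)^{2p}=O(1).$$
This is (4.3).

*Second, we show that $W_i'=W_i$ for large $i$.* Otherwise, along a subsequence, $W_i$ first leaves $A+\Lambda$ by a step $d$ from the point $a+t_iv$, with $a$ and $d$ independent of $i$. We claim that, along a further subsequence,
$$\nabla F_i(t_iv)\to g. \tag{4.4}$$
In case (a) this is immediate. In case (b), put $\gamma_i(\tau)=\nabla F_i(\tau t_iv)$ for $0\le\tau\le1$. These curves are uniformly bounded. Since $p+2\le2p$, we may differentiate them $p+1$ times, and (4.3) gives
$$\|\gamma_i^{(p+1)}\|=O\big(\delta_i^{-1}(\delta_i|t_i|)^{p+1}\big)=O(\delta_i^{1/p}).$$
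Thus $\gamma_i$ differs by $o(1)$ from its Taylor polynomial of degree $p$. A subsequence therefore converges uniformly to a polynomial curve $\gamma$ with $\gamma(0)=g$.

Fix $\tau\in[0,1]$, and choose $z_i=a_i+t_i'v\in W_i'$ with $t_i'-\tau t_i$ bounded. Along a subsequence $a_i$ is a constant $a'$. Since $Hv=0$, we then have $\nabla F_i(z_i)\to\gamma(\tau)+Ha'$. By (4.2), $F_i(z_i)\to Q(0)$. Proposition 4.1, applied at the points $y_i+\delta_iz_i$, yields
$$\gamma(\tau)\in\operatorname{range}H,\qquad q\big(\gamma(\tau)+Ha'\big)=Q(0).$$
Since $A$ is finite, one $a'$ serves for infinitely many $\tau$. For that $a'$ both relations are polynomial identities, valid for all real $\tau$. But $q$ is positive definite on $\operatorname{range}H$, so $\gamma$ is bounded on $\mathbb R$ and hence constant. This proves (4.4).

From (4.4) we obtain
$$F_i(t_iv+a+d)-F_i(t_iv+a)\ \to\ d^T(g+Ha)+\tfrac12d^THd=Q(a+d)-Q(a).$$
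By (4.2) the limit is zero, so $Q(a+d)=Q(0)$. Then (3.1) shows that the step does not leave $A+\Lambda$, a contradiction.

*Finally,* $W_i=W_i'$ consists of distinct points satisfying (4.3). Hence $|W_i|=O(\delta_i^{1/p-1})$, contrary to (4.2). $\square$

We can now prove the local convergence result.

**THEOREM 4.3.** *Assume Hypotheses 1 and 2. There exist $\rho>0$ and $c_{4.3}>0$ with the following property. Suppose iteration $K$ is unsuccessful, $x_K\in\mathcal B(x_*,\rho)$, and $\Delta_K<\rho$. Then each later phase with step $\delta$ has at most $c_{4.3}\,\delta^{1/p-1}$ successful iterations. The iterates converge to a local minimizer $x_\infty$ with $f(x_\infty)=f_*$, and for all $k>K$,*
$$\|x_k-x_\infty\|\le c_{4.3}\,\Delta_k^{1/p},\qquad f(x_k)-f_*\le c_{4.3}\,\Delta_k^2. \tag{4.5}$$
*In case (a) the whole sequence converges R-linearly. In case (b), $\|x_k-x_\infty\|=O(k^{-1/(p-1)})$ and $f(x_k)-f_*=O(k^{-2p/(p-1)})$.*

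*Proof.* Apply Proposition 4.2 with $C=c_0c_{2.1}^2/\theta^2$. Choose $r\le r_{4.2}$ so that Hypothesis 1 and Proposition 2.1 apply on $\mathcal B(x_*,r)$ for steps less than $r$. Put
$$\ell(\delta)=\big(c_{4.2}\,\delta^{1/p}+\delta\big)\max_{d\in\mathcal D}\|d\|,$$
and choose $\rho$ so that $\rho+\sum_{j\ge1}\ell(\theta^j\rho)<r$.

Let $\delta_j=\theta^j\Delta_K$. Suppose inductively that the phase with step $\delta_j$ begins at an unsuccessful iterate whose distance from $x_*$ is less than $\rho+\sum_{1\le i<j}\ell(\delta_i)$. By Proposition 2.1 and Hypothesis 1, $f-f_*\le C\delta_j^2$ there.

If the phase had more than $c_{4.2}\delta_j^{1/p-1}$ successful iterations, its first $\lfloor c_{4.2}\delta_j^{1/p-1}\rfloor+1$ steps would form a descent walk in $\mathcal B(x_*,r)$. This contradicts Proposition 4.2. So the phase ends after traveling at most $\ell(\delta_j)$, and the induction continues.

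The lengths $\ell(\delta_j)$ decay geometrically, which gives convergence and (4.5). The limit lies in $\mathcal B(x_*,r)$, where $f\ge f_*$, so it is a local minimizer.

If $p=1$, the phases have bounded length and $\Delta_k$ decays geometrically in $k$. If $p\ge2$, summing the lengths of the phases gives $k-K=O(\Delta_k^{1/p-1})$, so $\Delta_k=O(k^{-p/(p-1)})$. The rates now follow from (4.5). $\square$

Two comments on sharpness are in order.

First, if $\ker H$ contains no nonzero vector of $B\mathbb Z^n$, then case (a) holds for every pattern on that lattice. No weaker condition on a nonzero $H$ guarantees convergence for all such patterns. Indeed, let $B=I$, and suppose $Hv=0$ with $0\ne v\in\mathbb Z^n$. The function
$$f(x)=\tfrac12x^THx\;e^{-v^Tx}$$
satisfies Hypothesis 1 at $0$, with Hessian $H$. Let the core consist of $n$ independent integer vectors outside $\ker H$ and their negatives, and add $v$ to $\mathcal D$. For any step size, the core fails at points $x\notin\ker H$ close enough to $0$. The search may declare that iteration unsuccessful and then move along $v$ forever.

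Second, for even $p$ the bound on the length of a phase is attained. Apply compass search to $f(s,t)=(t-s^p)^2$ from $(0,-\Delta_0/3)$, with $\Delta_0$ small. The first iteration is unsuccessful. With $\delta=\Delta_0/2$, the search then moves to $(0,\delta/3)$. It must next walk along the first axis until $|s|$ is about $(\delta/3)^{1/p}$, which takes a number of steps of order $\delta^{1/p-1}$.

Because $\mathcal R$ is finite, resonances can often be removed by the choice of $B$. The dimension count below is the one in Whitney's immersion theorem.

**COROLLARY 4.4.** *Let $f$ be real analytic on $\mathbb R^n$, and let $S$ be a smooth $m$-dimensional manifold of local minimizers satisfying (4.1). There is a null set $\mathcal N$ of matrices, depending only on $S$, for which the following holds. Suppose $\mathcal L(x_0)$ is compact and the unsuccessful iterates have a limit point in $S$.*

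1. *If $m\le1$, the iterates converge.*
2. *If $3m<2n$ and $B\notin\mathcal N$, the iterates converge.*
3. *If $2m<n$ and $B\notin\mathcal N$, the iterates converge R-linearly.*

*Proof.* Let $x_*$ be the limit point. Since $\Delta_k\to0$, Theorem 4.3 applies once Hypothesis 2 is verified. For $v\ne0$, the analytic function $t\mapsto f(x_*+tBv)$ is not constant, because $\mathcal L(x_0)$ is compact. If $v$ is a resonance, the first nonzero derivative of this function at its local minimizer $t=0$ has order $2p$ for some $p\ge2$. So it suffices to show that the resonances span at most a line, or, for part 3, that there are none.

Part 1 is now immediate from (4.1).

For part 3, the union of the spaces $T_xS$ is a smooth image of a manifold of dimension $2m<n$, and so is null in $\mathbb R^n$. For each nonzero $v\in\mathbb Z^n$, the linear map $B\mapsto Bv$ is onto. Hence $Bv$ lies in this union only for a null set of $B$.

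For part 2, the union of the spaces $T_xS\times T_xS$ is a smooth image of a manifold of dimension $3m<2n$, and so is null in $\mathbb R^{2n}$. For linearly independent $v,v'\in\mathbb Z^n$, the map $B\mapsto(Bv,Bv')$ is onto, and we argue as before. Let $\mathcal N$ be the countable union of the null sets so obtained. $\square$

For any $m<n$, Fubini's theorem gives a weaker statement. For almost every $B$, the points of $S$ that have a resonance form a closed null subset of $S$, and case (a) of Theorem 4.3 applies at all the other points.

## 5. Failure of convergence.

Hypothesis 2 can fail in two ways. The objective may be flat along a resonance, or there may be two independent resonances. We show that each can destroy convergence.

Throughout this section the method is compass search. Phase $j\ge0$ has step $\delta_j=2^{-j}\Delta_0$, and its iterates lie in $x_0+\delta_j\mathbb Z^n$.

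### 5.1. A segment of minimizers.

Write $x=(t,y)\in\mathbb R\times\mathbb R^{n-1}$. The lattice usually prevents $y$ from reaching $0$. The search then lowers $f$ by moving $t$ to where the remaining error in $y$ costs least. That error changes direction from phase to phase, and so does the best $t$.

**THEOREM 5.1.** *Let $I$ be an open interval, and let $f$ be $C^3$ near $I\times\{0\}$. Suppose that $\nabla f(t,0)=0$ and that $V(t)=\nabla_y^2f(t,0)$ is positive definite for $t\in I$. Fix $\Delta_0>0$. For almost every $x_0$, no run of compass search converges to a point $(t_*,0)$ with $t_*\in I$ and $V'(t_*)\ne0$.*

*Proof.* Let $x_0=(t_0,y_0)$, where $2^jy_0/\Delta_0$ is equidistributed modulo $\mathbb Z^{n-1}$. Suppose a run converges to such a point. Then every phase ends. Let $(t_j,\delta_j\eta_j)$ be the last iterate of phase $j$, so that
$$\eta_j\equiv2^jy_0/\Delta_0\pmod{\mathbb Z^{n-1}}.$$
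By Proposition 2.1 and the definiteness of $V(t_*)$, the sequence $\eta_j$ is bounded.

Neither step in $t$ succeeds at this iterate, so $\partial_tf(\cdot,\delta_j\eta_j)$ vanishes somewhere within $\delta_j$ of $t_j$. As $(t,y)\to(t_*,0)$, Taylor's theorem gives
$$\partial_tf(t,y)=\tfrac12y^TV'(t_*)y+o(\|y\|^2).$$
Thus every limit point of $\eta_j$ lies on the quadric $\eta^TV'(t_*)\eta=0$, which is a null set. But boundedness and equidistribution imply that the limit points of $\eta_j$ cover every class modulo $\mathbb Z^{n-1}$. This is a contradiction. $\square$

Local convexity does not help. The theorem applies with $I=(-2,2)$ to $y_1^2/(2+t)+y_2^2/(2-t)$, which is convex for $|t|<2$ and has $V'\neq0$ throughout $I$.

For the next example we can describe the run more fully.

**PROPOSITION 5.2.** *Let*
$$f(t,y_1,y_2)=y_1^2\big(1+(t-1)^2\big)+y_2^2\big(1+(t+1)^2\big),$$
*which satisfies $0\le 4f\le\|\nabla f\|^2$ on $\mathbb R^3$. Fix $\Delta_0>0$. For almost every $x_0$, every run of compass search is bounded, has each point of $[-1,1]\times\{0\}$ as a limit point, and satisfies $f(x_k)=k^{-2+o(1)}$.*

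*Proof.* Let $\eta_j$ be the representative of $2^jy_0/\Delta_0$ in $[-\frac12,\frac12)^2$. For almost every $y_0$ this sequence is equidistributed. By the Borel–Cantelli lemma we may also assume $\|\eta_j\|\ge1/j$ for large $j$. No $y_i$ is ever zero.

A step in $y_i$ succeeds exactly when it reduces $|y_i|$. For fixed $y$, the function $f$ is a parabola in $t$ with vertex
$$T(y)=\frac{y_1^2-y_2^2}{y_1^2+y_2^2}\in[-1,1].$$
A step in $t$ succeeds exactly when it reduces $|t-T(y)|$. Hence the run is bounded and every phase ends. Phase $j$ ends with $y=\delta_j\eta_j$ and $|t-T(\eta_j)|\le\delta_j/2$. Equidistribution gives the assertion about limit points.

In phase $j\ge1$ each $y_i$ changes at most once, and $t$ is monotone between these changes. The phase therefore has $O(2^j)$ iterations.

If $\eta_{j-1}$ is near $(\frac12,\frac14)$, then $T(\eta_{j-1})$ is near $\frac35$ and $T(\eta_j)$ is near $-1$. For large $j$ such a phase has at least $1/\delta_j$ iterations. These indices $j$ have a positive asymptotic density, so the gaps between them are $o(j)$. The number of iterations through phase $j$ is thus $2^{j+o(j)}$. The value of $f$ at the end of that phase is $4^{-j+o(j)}$. Since $f(x_k)$ is monotone, the rate follows. $\square$

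### 5.2. A compact surface of minimizers.

An analytic function with compact level sets cannot have a segment of minimizers. Its manifold of minimizers can, however, touch a coordinate plane along a circle, and the search can use both directions in that plane to follow the circle.

Write $x=(u,y)\in\mathbb R^2\times\mathbb R^2$, and put
$$s=\|u\|^2-1,\qquad \tau=20\,u^Ty,\qquad \phi=1+s^2+\tau+\tau^2,\qquad P=y_1-y_1^2-s^{14}.$$
Our objective is the polynomial
$$f=(P^2+y_2^2)\,\phi. \tag{5.1}$$
Since $\phi\ge\frac34$ and $P=\frac14-(y_1-\frac12)^2-s^{14}$, all level sets of $f$ are compact. The set of global minimizers is $S=\{P=y_2=0\}$. Where $\nabla P=0$, the value of $P$ is $\frac14$ or $-\frac34$. Hence $S$ is a smooth compact surface satisfying (4.1). Along the circle $s=0$, $y=0$, its tangent plane is $\{y=0\}$.

**THEOREM 5.3.** *Let $\Delta_0>0$ be sufficiently small. For all but a fraction $O(\Delta_0^{1/2})$ of the starting points with $|s|\le\Delta_0$ and $|y_1|,|y_2|<\Delta_0/2$, no run of compass search on (5.1) converges.*

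*Proof.* Define $\eta_j$ as in Proposition 5.2. We require that $\eta_j$ be equidistributed and that
$$\operatorname{dist}\big(y_{0,i}/\delta_j,\ \tfrac12\mathbb Z\big)\ge\delta_j^{1/2}\qquad(i=1,2;\ j\ge0). \tag{5.2}$$
This excludes a fraction at most $8\sum_j\delta_j^{1/2}=O(\Delta_0^{1/2})$ of the starting points.

Consider phase $j$, and write $\delta=\delta_j$. All implied constants below are absolute, and $o(1)$ refers to $\delta\to0$. We assume inductively that the phase begins with
$$|s|\le10\delta,\qquad |y_1|,|y_2|<\delta. \tag{5.3}$$

Let $\Omega$ be the set of points of $x_0+\delta\mathbb Z^4$ with $|s|\le\delta^{1/3}$ and $|y_1|,|y_2|\le2\delta$. On $\Omega$, condition (5.2) gives $\|y\|\ge\delta^{3/2}$, so $s^{14}/\|y\|\le\delta^3$. Put $w(y)=(y_1-y_1^2)^2+y_2^2$. Then on $\Omega$,
$$f=w(y)\big(\phi+O(\delta^3)\big),\qquad w(y)=\|y\|^2\big(1+O(\delta)\big),\qquad \phi=1+s^2+O(\delta). \tag{5.4}$$

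*Steps in $y$.* By (5.2), a step in $y_i$ changes $\|y\|^2$ by at least $2\delta^{5/2}$ in modulus. By (5.4), $f=(1+s^2)\|y\|^2+O(\delta^3)$. So within $\Omega$ such a step succeeds exactly when it reduces $|y_i|$. In view of (5.3), each $y_i$ changes at most once.

*Steps in $u$.* These therefore form at most three runs with $y$ fixed. Over any initial part of a run that stays in $\Omega$, the decrease of $f$ and (5.4) show that $s^2$ grows by at most $O(\delta)$. Thus $|s|=O(\delta^{1/2})$. A single step changes $s$ by $O(\delta)$, so all iterates and trial points of the phase remain in $\Omega$. The phase ends, and it does so with $y=\delta\eta_j$.

*The last iterate.* Here all four steps in $u$ fail. By (5.4),
$$\phi(u\pm\delta e_i,y)\ge\phi(u,y)-O(\delta^3).$$
Since $\partial_{u_i}^2\phi=8u_i^2+o(1)$, Taylor's theorem gives $|\partial_{u_i}\phi|\le(4u_i^2+o(1))\delta$. As $\|u\|=1+o(1)$, we obtain
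$$\|\nabla_u\phi\|=\big\|4su+20(1+2\tau)y\big\|\le5\delta. \tag{5.5}$$
Because $\|y\|\le\delta/\sqrt2$, this implies $|s|\le5\delta=10\delta_{j+1}$. Also $|y_i|<\delta/2=\delta_{j+1}$. So (5.3) holds for the next phase.

Let $u^\perp$ be $u$ rotated through a right angle. Taking the inner product of $u^\perp$ with the vector in (5.5) gives, at the end of every phase,
$$|\eta_j^Tu^\perp|\le\tfrac14+o(1)\le\tfrac13.$$
Suppose the run converged to $(u_*,0)$. Then $\|u_*\|=1$, and every limit point $\eta$ of $\eta_j$ would satisfy $|\eta^Tu_*^\perp|\le\frac13$. But by equidistribution $\frac25u_*^\perp$ is a limit point. This is a contradiction. $\square$

Here $m=2$, so part 1 of Corollary 4.4 cannot be extended to surfaces. On the other hand $3m<2n$, so part 2 applies. For almost every other choice of basis matrix, every run on (5.1) whose unsuccessful iterates accumulate on $S$ converges.

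## 6. Conclusion.

Near a nonisolated minimizer satisfying the PL inequality, the lattice is as effective as sufficient decrease provided that none of finitely many lattice vectors is tangent to the set of minimizers. When one is tangent, $\Delta_k$ still measures stationarity at unsuccessful iterations, but it need not measure how far the iterates have yet to move. They may never settle, even for a polynomial with compact level sets.

Our positive results do not cover points with two or more independent resonances. In particular, we do not know whether part 2 of Corollary 4.4 remains true when $m\ge2n/3$.
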